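\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ld}[1]{#1^{\prime}_{-}}
\newcommand{\ph}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Characterizations of the Level Sets of Continuous Pseudoconvex Functions on Open Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a continuous function on an open convex subset of $\R^n$. Call a continuous strictly increasing function $h:\R\to\R$ a scale. We prove that $h\circ f$ is pseudoconvex with respect to the lower Dini derivative for some scale $h$ if and only if $f$ is semistrictly quasiconvex and, for every scale $h$, the stationary values of $h\circ f$ form a null set. We also give an equivalent geometric condition, which involves only the level sets of $f$. Both characterizations come from a theorem that needs no convexity. For a Borel function on a Borel subset of a $\sigma$-compact metric space, either some scale removes all points of zero slope other than the local minimizers, or some scale makes the conclusion of Sard's theorem fail, but not both. As an application, we show that for $n\ge2$ the $C^\infty$ functions on $\R^n$ which are pseudoconvex in some scale form a complete coanalytic set. Hence no Borel condition characterizes them.
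\end{abstract}

\section{Introduction}

The notion of pseudoconvexity goes back to Tuy \cite{tuy} and Mangasarian \cite{man}. Its version for Dini derivatives was studied by Diewert \cite{die} and Koml\'osi \cite{kom}. Ivanov \cite[Theorem 1]{iva} described the lower semicontinuous pseudoconvex functions of one variable by two conditions. The first one fixes the shape of the graph: a strictly decreasing piece, a flat bottom and a strictly increasing piece, some of which may be missing. The second one forbids stationary points off the bottom.

The first condition depends only on the level sets of the function. The second one depends also on the numbers attached to the levels: $t$ is pseudoconvex and $t^3$ is not. So one may ask when the second condition can be achieved by relabelling the levels. In other words, which families of convex sets are the sublevel sets of a pseudoconvex function? For convex functions this is the classical problem of de Finetti \cite{fin} and Fenchel \cite{fen}; see Kannai \cite{kan}. Rockafellar \cite{roc} gave intrinsic conditions for a preference relation to have a continuously differentiable quasiconcave utility, and Crouzeix, Eberhard and Ralph \cite{cer} studied pseudoconvexity from a geometric point of view. We know of no earlier necessary and sufficient condition for pseudoconvexity with respect to the lower Dini derivative.

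We solve this problem for continuous functions on open convex subsets of $\R^n$ (Theorem \ref{main}). There is a simple obstruction. Suppose that in one scale the stationary values fill a set of positive measure. A monotone function is differentiable almost everywhere, so no other scale can remove all the corresponding points. Our result is that a semistrictly quasiconvex function has no other obstruction. Equivalently, the domain must be $\sigma$-finite with respect to a \emph{descent length}, which measures how far one has to travel in order to cross the levels of a set.

The main step (Theorem \ref{general}) holds for every Borel function on a Borel subset of a $\sigma$-compact metric space, with points of zero slope in place of stationary points. The closest earlier results concern the Kurdyka--\L ojasiewicz inequality \cite{kur}. Bolte, Daniilidis, Ley and Mazet \cite{bdlm} characterized the existence of a scale in which the slope is bounded away from zero on a band $\{0<f<r\}$. Their scale is smooth on $(0,r)$, so the band contains no critical points of $f$. In our problem the critical values may be dense, the scale is usually not smooth, and no uniform bound on the slope is available.

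In Section \ref{s3} we show that, when the stationary points cannot be removed, a single measure is carried by the stationary points of all scales. For lower semicontinuous functions of one variable, Ivanov's second condition can always be achieved once the first one holds. For $n\ge 2$ this fails even for $C^\infty$ functions, and the functions for which it succeeds form a complete coanalytic set. We do not characterize the level sets of discontinuous pseudoconvex functions of several variables.

\section{Complete characterization of the level sets}
\label{s2}

Let $g$ be a real function on a convex set $X\subseteq\R^n$. Its lower Dini derivative at $x$ in a feasible direction $u$ is
\[
\ld g(x,u)=\liminf_{s\to+0}\,s^{-1}[g(x+su)-g(x)].
\]
The point $x$ is \emph{stationary} iff $\ld g(x,u)\ge0$ for all such $u$.

\begin{definition}
The function $g$ is \emph{pseudoconvex} iff $g(y)<g(x)$ implies $\ld g(x,y-x)<0$. It is \emph{semistrictly quasiconvex} iff $g(y)<g(x)$ implies $g(x+s(y-x))<g(x)$ for all $s\in(0,1)$.
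\end{definition}

A lower semicontinuous semistrictly quasiconvex function is quasiconvex, that is, its sublevel sets are convex \cite{kar}.

\begin{definition}
A \emph{scale} is a continuous strictly increasing function $h:\R\to\R$. Two functions $f,g$ on the same set are \emph{ordinally equivalent} iff $f(y)<f(x)\Leftrightarrow g(y)<g(x)$ for all $x,y$.
\end{definition}

Unless convexity is mentioned, $X$ is a Borel subset of a $\sigma$-compact metric space with metric $d$, and $B(x,r)$ is the open ball of $X$. Lebesgue measure on the line is denoted by $|\cdot|$.

\begin{definition}
A set $F\subseteq X$ is \emph{uniformly critical} for $g:X\to\R$ iff for every $\ep>0$ there is $\eta>0$ such that
\begin{equation}\label{unif}
g(x)-g(y)\le\ep\, d(x,y)\qquad\forall x\in F,\quad\forall y\in B(x,\eta).
\end{equation}
A point $x$ is \emph{critical} iff $\{x\}$ is uniformly critical. The function $g$ has the \emph{Sard property} iff its values at the critical points form a null set.
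\end{definition}

The critical points are the zeros of the strong slope of De Giorgi, Marino and Tosques; see \cite{bdlm}. They are also the zeros of
\[
Dg(x)=\limsup_{j\to\infty}\,2^j\Bigl(g(x)-\inf_{B(x,2^{-j})}g\Bigr).
\]
The infimum here is upper semicontinuous in $x$, so $Dg$ is Borel whenever $g$ is. We shall use two elementary facts.

\begin{enumerate}
\item[(E1)] A function has at most countably many local minimum values. Indeed, each of them is its infimum over a member of a countable base of $X$.
\item[(E2)] Let $x$ be critical for $g$. Let $\psi$ be nondecreasing on an open interval containing $g(X)$ and have a finite derivative at $g(x)$. Then $x$ is critical for $\psi\circ g$. Indeed, $\psi(g(y))\ge\psi(g(x)-\ep d(x,y))$ for $y$ near $x$.
\end{enumerate}

\begin{definition}
Let $f:X\to\R$, $F\subseteq X$ and $\eta>0$. Denote by $\ell_\eta(F)$ the infimum of the sums $\sum_i d(x_i,y_i)$ over all countable families of points $x_i\in F$, $y_i\in B(x_i,\eta)$ such that $f(y_i)\le f(x_i)$ and
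\[
f(F)\subseteq\bigcup_i\,[f(y_i),f(x_i)].
\]
Here $\inf\emptyset=+\infty$. The \emph{descent length} of a set $E\subseteq X$ is
\[
L(E)=\sup\{\ell_\eta(F)\mid\eta>0,\ F\subseteq E,\ F\text{ and }f(F)\text{ are compact}\}.
\]
\end{definition}

If $f$ is continuous, then the compactness of $f(F)$ is automatic and $L$ depends only on the family of sublevel sets of $f$. The definition is a one-sided relative of the centered Hausdorff measure of Saint Raymond and Tricot \cite{srt}.

The first lemma connects critical points with pseudoconvexity. Its argument is known; compare \cite{kom} and \cite[Lemma 4]{iva}.

\begin{lemma}\label{stat}
Let $g$ be continuous and semistrictly quasiconvex on an open convex set $X\subseteq\R^n$. If $g(y)<g(x)$ and $\ld g(x,y-x)\ge0$, then $x$ is critical. Consequently, the stationary and the critical points of $g$ coincide, and $g$ is pseudoconvex if and only if all its critical points are local minimizers.
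\end{lemma}
\begin{proof}
Choose $\rho>0$ such that the Euclidean ball with center $y$ and radius $\rho$ lies in $X$ and $g\le g(x)-\rho$ on it. For a small vector $w\ne0$ put $s=\|w\|/\rho$ and $y'=y-(1-s)s^{-1}w$. Then $y'$ is in this ball and $x+s(y-x)=(1-s)(x+w)+sy'$. Let $\ep\in(0,1)$. By the hypothesis and quasiconvexity, for all small $w$,
\[
g(x)-\ep\rho s\le g(x+s(y-x))\le\max\{g(x+w),\,g(x)-\rho\}.
\]
Hence $g(x+w)\ge g(x)-\ep\|w\|$, and $x$ is critical. The other claims follow, because critical points are stationary, local minimizers are critical, and every local minimizer of $g$ is global.
\end{proof}

The next lemma is Lebesgue's method of chains of intervals.

\begin{lemma}\label{chain}
Let $T\subset\R$ be compact, and let a number $a(t)<t$ be given for each $t\in T$. Then there is a countable set $T_0\subseteq T$ such that the intervals $(a(t),t]$, $t\in T_0$, are pairwise disjoint and cover $T$.
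\end{lemma}
\begin{proof}
By transfinite induction, let $t_\beta$ be the largest point of the compact set $T\cap\bigcap_{\gamma<\beta}(-\infty,a(t_\gamma)]$, as long as this set is nonempty. The intervals $(a(t_\beta),t_\beta]$ are disjoint, so the process stops at a countable ordinal. If $t\in T$ and $\gamma$ is the first index with $t>a(t_\gamma)$, then $t\le t_\gamma$.
\end{proof}

Note that the intervals $[a(t),t)$, $t\in T_0$, are also pairwise disjoint.

\begin{lemma}\label{length}
Let $f:X\to\R$ be a Borel function.
\begin{enumerate}
\item[(i)] If $g$ is bounded and ordinally equivalent to $f$, then the sets $\{Dg>1/k\}$, $k\ge1$, are Borel and have finite descent length.
\item[(ii)] Let $h$ be a scale such that $g=h\circ f$ does not have the Sard property, and let $X$ be a countable union of Borel sets $E_k$. Then some $E_k$ contains a compact set $F$ which is uniformly critical for $g$ and which $g$ maps homeomorphically onto a set of positive measure. For this $k$ we have $L(E_k)=\infty$.
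\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each sublevel set of $g$ is the preimage of an interval under $f$, so $g$ and $Dg$ are Borel. Let $F\subseteq\{Dg>1/k\}$, let $f(F)$ be compact and let $\eta>0$. For each $t\in f(F)$ choose $x_t\in F$ and $y_t\in B(x_t,\eta)$ with
\[
f(x_t)=t,\qquad d(x_t,y_t)<k\,[g(x_t)-g(y_t)].
\]
Apply Lemma \ref{chain} with $a(t)=f(y_t)$. By ordinal equivalence the intervals $(g(y_t),g(x_t)]$, $t\in T_0$, are disjoint. Therefore $\ell_\eta(F)\le k(\sup g-\inf g)$.

\smallskip
(ii) For some $k$ the set $E=E_k\cap\{Dg=0\}$ has an image $g(E)$ which is not null. The set $E$ is Borel in the completion of the ambient space, which is Polish. Hence $g(E)$ is analytic and Lebesgue measurable. By the Jankov--von Neumann theorem \cite[18.1]{kec} there is a Lebesgue measurable map $\xi:g(E)\to E$ with $g(\xi(t))=t$. By the theorems of Lusin and Egorov there is a compact set $T\subseteq g(E)$ with $|T|>0$ on which $\xi$ is continuous and $2^j(t-\inf_{B(\xi(t),2^{-j})}g)\to0$ uniformly. Then $F=\xi(T)$ has the stated properties, and $f(F)=h^{-1}(T)$ is compact.

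Let $\ep,\eta$ be as in (\ref{unif}). For every family in the definition of $\ell_\eta(F)$, the intervals $[g(y_i),g(x_i)]$ cover $T$. Thus $|T|\le\ep\sum_i d(x_i,y_i)$. It follows that $L(E_k)\ge|T|/\ep$ for every $\ep>0$.
\end{proof}

The main difficulty is to construct a scale when only the Sard property is known. We reduce this to a question about measures on the line. From now until the end of Lemma \ref{atoms}, fix a compact metric space $Y$, a number $R>0$ and nonempty finite sets $P_j\subset[0,1]$, $j\ge1$. Consider the compact metrizable space
\[
\Omega=\Bigl\{\om=(x,t,a_1,a_2,\dots)\in Y\times[0,1]\times\prod_jP_j\ \Big|\ 0\le t-a_j\le R\,2^{-j}\ \ \forall j\Bigr\}.
\]
We call $\tau(\om)=t$ the \emph{level} of $\om$ and put $I_j(\om)=[a_j,t]$. In the application $t=f(x)$, and $a_j$ is the infimum of $f$ over a neighbourhood of $x$ of size about $2^{-j}$. The coordinates $a_j$ are locally constant on $\Omega$.

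A \emph{measure} will mean a finite nonnegative Borel measure. Its total mass is $\|\mu\|$, and $e_s$ is the unit mass at $s$. For a measure $\mu$ on $\R$ and a set $A\subseteq\Omega$ define
\[
M\mu(\om)=\sup_j\,2^j\mu(I_j(\om)),\qquad
S(\mu)=\{\om\in\Omega\mid\lim_j2^j\mu(I_j(\om))=0\},
\]
\[
c(A)=\inf\{\|\mu\|\mid M\mu>1\text{ on }A\}.
\]
The set $S(\mu)$ is Borel. The set function $c$ is monotone and countably subadditive. It is finite, as the measure $\sum_{s\in P_1}e_s$ shows.

We use Choquet's theorem in the following form \cite[30.1, 30.13]{kec}. Let $c$ be a finite, nonnegative, monotone function on the subsets of a Polish space. Suppose that it is continuous along increasing sequences, and that its value on each compact set is the infimum of its values on the open supersets. Then its value on each Borel set is the supremum of its values on the compact subsets. Steps 2) and 3) below are an analogue of the increasing sets lemma for Hausdorff measures \cite{dav}.

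\begin{lemma}\label{cap}
Every Borel set $A\subseteq\Omega$ with $c(A)>0$ contains a compact set $K$ with $c(K)>0$.
\end{lemma}
\begin{proof}
1) {\em For every measure $\mu$ and all $\theta,\ep>0$ there is an open set $V\supseteq\{M\mu>\theta\}$ with $c(V)\le\|\mu\|/\theta+\ep$.}
Given $s$ and $j$, take $\delta>0$ such that $P_j\cap[s-\delta,s+\delta]\subseteq\{s\}$. If the level of $\om$ lies in $(s-\delta,s+\delta)$, then $I_j(\om)$ contains $s-\delta$ or $s$. The measure $2^{1-j}(e_{s-\delta}+e_s)$ shows that $c(\tau^{-1}(s-\delta,s+\delta))\le2^{2-j}$. Hence the atoms of $\mu$ lie in an open set $G$ with $c(\tau^{-1}(G))\le\ep$. Now put
\[
V=\tau^{-1}(G)\cup\{\om\mid2^j\mu([a_j,t))>\theta\text{ for some }j\}.
\]
This set is open, because $\mu([a,t))$ is lower semicontinuous in $t$. It has the required properties. The case $\theta=1$ gives the hypothesis of Choquet's theorem on open supersets.

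\smallskip
It remains to consider an increasing sequence of sets $A_k$. Put $\alpha=\sup_kc(A_k)$, and choose measures $\mu_k$ on $[0,1]$ with $\|\mu_k\|\le\alpha+1/k$ and $M\mu_k>1$ on $A_k$. After passing to a subsequence, $\mu_k\to\mu$ weakly, where $\|\mu\|\le\alpha$. Fix $\theta\in(0,1)$ and $\ep>0$, and take $V$ from step 1). Fix $l$, and put $A'=A_l\setminus V$ and $E=\tau(A')$. Let $\mu^*$ be the outer measure generated by $\mu$.

\smallskip
2) {\em For every compact interval $T$,}
\begin{equation}\label{local}
c(A'\cap\tau^{-1}(T))\le\mu(T),\qquad\mu^*(E\cap T)\le\theta\mu(T).
\end{equation}
For fixed $j$ and all large $k$ we have $\mu_k(I_j(\om))\le2^{-j}$ on the whole compact set $\Omega\setminus V$. Otherwise, along a subsequence, there are points $\om_k\to\om\notin V$ with $\mu_k(I_j(\om_k))>2^{-j}$. Weak convergence then gives $\mu(I_j(\om))\ge2^{-j}$, although $M\mu(\om)\le\theta<1$.

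Let $T'$ be a compact interval whose interior contains $T$. Recall that $M\mu_k>1$ on $A'$ for $k\ge l$ and that $|I_j(\om)|\le R2^{-j}$. So for all large $k$, every $\om\in A'$ with level in $T$ has an index $j$ such that
\begin{equation}\label{witness}
I_j(\om)\subseteq T',\qquad\mu(I_j(\om))\le\theta2^{-j}<\theta\mu_k(I_j(\om)).
\end{equation}
Restricting $\mu_k$ to $T'$, we obtain $c(A'\cap\tau^{-1}(T))\le\mu_k(T')$.

Let $H$ be the set of all $t\in T'$ for which there is $a\in T'\cap\bigcup_jP_j$ with $a<t$ and $\mu([a,t])\le\theta\mu_k([a,t))$. This set is Borel. By Lemma \ref{chain}, each compact subset of $H$ has $\mu$-measure at most $\theta\mu_k(T')$. Hence so does $H$. By (\ref{witness}), $H$ contains every point of $E\cap T$ which is not an atom of $\mu_k$. The remaining points of $E\cap T$ are countably many, and none of them is an atom of $\mu$, since $M\mu$ is finite on $A'$. Thus $\mu^*(E\cap T)\le\theta\mu_k(T')$. Letting $k\to\infty$ and then shrinking $T'$ to $T$, we get (\ref{local}).

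\smallskip
3) {\em We have $c(\bigcup_kA_k)=\alpha$.}
An open set $G\supseteq E$ is a countable union of nonoverlapping compact intervals whose endpoints are not atoms of $\mu$. By (\ref{local}), $c(A')\le\mu(G)$ and $\mu^*(E)\le\theta\mu(G)$. Taking the infimum over $G$ gives $c(A')\le\mu^*(E)\le\theta\mu^*(E)$. Therefore $c(A_l\setminus V)=0$ for every $l$, and
\[
c\Bigl(\bigcup_kA_k\Bigr)\le c(V)\le\alpha/\theta+\ep .
\]
Let $\theta\to1$ and $\ep\to0$. The lemma now follows from Choquet's theorem.
\end{proof}

Let $m$ be a measure on $\Omega$ and let $\tau_*m$ be its image on $\R$. We call $m$ \emph{admissible} iff $M(\tau_*m)\le1$ on $\supp m$. In this case $\tau_*m$ has no atoms. The next lemma plays the role of Frostman's lemma.

\begin{lemma}\label{frost}
The set of admissible measures is weakly sequentially closed. Every compact set $K\subseteq\Omega$ with $c(K)>0$ supports an admissible measure $m$ with $0<\|m\|\le1$.
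\end{lemma}
\begin{proof}
1) {\em Let $m_N\to m$ weakly, $\nu_N=\tau_*m_N$ and $0\le\ep_N\to0$. Suppose that
\begin{equation}\label{almost}
\nu_N(I_j(\om))\le2^{-j}+\ep_N\qquad\forall j,\quad\forall\om\in\supp m_N.
\end{equation}
Then $m$ is admissible.}
By (\ref{almost}), every atom of $\nu_N$ has mass at most $\ep_N$. Suppose that an interval $(p,q)$ does not meet $P_j$. Then $I_j(\om)\supseteq(p,t]$ for every $\om$ with level $t\in(p,q)$. Since $\nu_N$ is carried by $\tau(\supp m_N)$, we get $\nu_N((p,q))\le2^{-j}+\ep_N$. So every point has an open neighbourhood, depending on $j$ but not on $N$, whose $\nu_N$-measure is at most $2^{1-j}+3\ep_N$.

It follows that $\nu=\tau_*m$ has no atoms. Hence the distribution functions of $\nu_N$ converge uniformly to that of $\nu$. Each $\om\in\supp m$ is a limit of points $\om_N\in\supp m_N$, and so $\nu(I_j(\om))=\lim_N\nu_N(I_j(\om_N))\le2^{-j}$. The case $\ep_N=0$ is the first assertion of the lemma.

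\smallskip
2) {\em Construction of $m$.}
Put $\alpha=\frac12\min\{1,c(K)\}$ and fix $N$. We choose points $\om_1,\dots,\om_N\in K$ with levels $t_1<\dots<t_N$. Write
\[
\mu_i=\frac\alpha N\,(e_{t_1}+\dots+e_{t_i}),\qquad K_i=\{\om\in K\mid M\mu_{i-1}(\om)\le1\},
\]
where $\mu_0=0$ and $K_1=K$. Suppose that $K_i$ is nonempty and compact, and that all its levels exceed the levels already chosen. Let $\om_i$ be a point of $K_i$ of least level. On $K_i$ we have $\mu_i(I_j(\om))=\mu_i([a_j,\infty))$, which is continuous in $\om$. Hence the subset $K_{i+1}$ of $K_i$ is compact. It is nonempty, because $\|\mu_i\|<c(K)$. It has no point of level $t_i$, because $M\mu_i=\infty$ at such points. So the induction continues.

For all $i$ and $j$ we have
\[
\mu_N(I_j(\om_i))=\mu_{i-1}(I_j(\om_i))+\alpha/N\le2^{-j}+\alpha/N.
\]
Thus $m_N=(\alpha/N)\sum_ie_{\om_i}$ satisfies (\ref{almost}) with $\ep_N=\alpha/N$. A weak limit of a subsequence is supported by $K$, has mass $\alpha$, and is admissible by step 1).
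\end{proof}

The following proposition is the central step. If no measure makes $A\cap S(\mu)$ empty, then some measure gives positive mass to the levels of its own set $A\cap S(\mu)$. The statement resembles the theorems of Besicovitch \cite{bes} and Rogers \cite{rog} on sets of non-$\sigma$-finite Hausdorff measure. Perfect families of mutually singular measures, as in step 3), are a classical tool; see \cite{bm}.

\begin{proposition}\label{alt}
Let $A\subseteq\Omega$ be a Borel set which meets $S(\mu)$ for every measure $\mu$ on $\R$. Then there are a measure $\nu$ on $\R$ without atoms and a compact set $K\subseteq A\cap S(\nu)$ such that $\nu(\tau(K))>0$.
\end{proposition}
\begin{proof}
1) {\em We have $c(A\cap S(\mu))>0$ for every $\mu$.}
Otherwise there are measures $\rho_k$ with $\|\rho_k\|\le4^{-k}$ and $M\rho_k>1$ on $A\cap S(\mu)$. The measure $\rho=\sum_k2^k\rho_k$ satisfies $M\rho=\infty$ on this set. Then $A\cap S(\mu+\rho)=\emptyset$, contrary to the hypothesis.

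\smallskip
Let $\mathcal M$ be the set of admissible measures $m$ with $0<\|m\|\le1$ and $m(\Omega\setminus A)=0$.

\smallskip
2) {\em Either the proposition holds, or $\mathcal M$ contains an uncountable set $\mathcal U$ of measures whose images under $\tau$ are pairwise singular.}
We choose $m_\beta\in\mathcal M$ for all countable ordinals $\beta$. Let $\mu_\beta$ be a sum of the measures $\tau_*m_\gamma$, $\gamma<\beta$, with positive summable weights, and let $\mu_0=0$. The measure $\mu_\beta$ has no atoms. By step 1) and Lemmas \ref{cap} and \ref{frost}, some compact set $K_\beta\subseteq A\cap S(\mu_\beta)$ supports a measure $m_\beta\in\mathcal M$. If $\mu_\beta(\tau(K_\beta))>0$ for some $\beta$, we are done. Otherwise $\tau(K_\beta)$ carries $\tau_*m_\beta$ and is null for every $\tau_*m_\gamma$ with $\gamma<\beta$. This gives $\mathcal U$.

\smallskip
3) {\em We average a perfect family of such measures.}
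The set $\mathcal M$ is Borel in the compact metrizable space of measures of mass at most one. This follows from Lemma \ref{frost} and the fact that $m\mapsto m(A)$ is Borel \cite[17.24]{kec}. So $\mathcal M$ has a complete separable metric whose topology is finer than the weak one \cite[13.1]{kec}. We use this metric. After discarding countably many elements of $\mathcal U$, we may assume that every open set meeting $\mathcal U$ contains infinitely many of its elements.

For the words $\sigma\in\{0,1\}^k$ we construct open sets $W_\sigma\subseteq\mathcal M$ meeting $\mathcal U$, starting from $W_\emptyset=\mathcal M$. At stage $k\ge1$ choose $2^k$ distinct measures $m_\sigma\in\mathcal U$, two in each set of the previous stage. Their images are pairwise singular. So there are pairwise disjoint compact sets, and then pairwise disjoint open sets $G_\sigma\subset\R$, such that
\begin{equation}\label{conc}
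(\tau_*m)(\R\setminus G_\sigma)<2^{-k}
\end{equation}
for $m=m_\sigma$. Condition (\ref{conc}) is weakly open in $m$. Let $W_\sigma$ be an open neighbourhood of $m_\sigma$ on which it holds, with diameter less than $2^{-k}$ and with closure inside the set of the previous stage.

For $z\in\{0,1\}^\N$ let $z|k$ be the word formed by its first $k$ digits. The sets $W_{z|k}$ have exactly one common point $m_z\in\mathcal M$, and it depends continuously on $z$. Put
\[
m=\int m_z\,dz,\qquad\nu=\tau_*m,\qquad\nu_z=\tau_*m_z,
\]
where $dz$ is the fair coin-tossing measure. Then $m$ is nonzero and is carried by $A$, and $\nu$ has no atoms. If $z'|k\ne z|k$, then $\nu_{z'}(G_{z|k})<2^{-k}$ by (\ref{conc}). Hence $\nu(G_{z|k})\le2^{1-k}$. So the set $N_z=\limsup_kG_{z|k}$ is $\nu$-null, while by (\ref{conc}) it carries $\nu_z$.

\smallskip
4) {\em Each $m_z$ is carried by $S(\nu)$.}
Otherwise there are $\ep>0$ and a compact set $K'\subseteq\supp m_z\cap\tau^{-1}(N_z)$ with $m_z(K')>0$ on which $\limsup_j2^j\nu(I_j(\om))>\ep$. Let $G$ be an open set containing $\tau(K')$. Since $m_z$ is admissible, each $t\in\tau(K')$ is the right endpoint of an interval $I=I_j(\om)\subset G$ such that
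\[
\nu_z(I)\le2^{-j}<\nu(I)/\ep.
\]
This interval is not a point, since $\nu$ has no atoms. Lemma \ref{chain} gives
\[
m_z(K')\le\nu_z(\tau(K'))\le\nu(G)/\ep.
\]
But $\tau(K')\subseteq N_z$, so $\nu(G)$ can be made arbitrarily small. This is a contradiction.

\smallskip
Thus $m$ is carried by $A\cap S(\nu)$. Choose a compact subset $K$ of this set with $m(K)>0$. Then $\nu(\tau(K))\ge m(K)>0$.
\end{proof}

An atom of a measure would produce a jump of the scale. The last lemma removes the atoms.

\begin{lemma}\label{atoms}
For every measure $\mu$ on $\R$ there is a measure $\lambda$ without atoms which has the following property. If $\om\in S(\lambda)$ and $a_j<t$ for all $j$, then $\om\in S(\mu)$.
\end{lemma}
\begin{proof}
Write $\mu=\mu'+\sum_{i\ge1}w_ie_{s_i}$, where $\mu'$ has no atoms. For each $i$ choose numbers $\delta_{i,j}$, strictly decreasing to $0$ in $j$, such that $P_j\cap[s_i-\delta_{i,j},s_i+\delta_{i,j}]\subseteq\{s_i\}$. Let $U[p,q]$ be the uniform probability measure on $[p,q]$, and put
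\[
\lambda=\mu'+\sum_iw_i\,U[s_i,s_i+\delta_{i,i}]+\sum_i\sum_{j\ge i}2^{1-j}\,U[s_i-\delta_{i,j+1},s_i+\delta_{i,j+1}].
\]
This is a finite measure without atoms. Let $\om$ be as in the statement.

If $t=s_i$, then $a_j<s_i-\delta_{i,j}$, so $\lambda(I_j(\om))\ge2^{-j}$ for all $j\ge i$. This is impossible. If $s_i<t\le s_i+\delta_{i,i}$, choose $j\ge i$ with $\delta_{i,j+1}<t-s_i\le\delta_{i,j}$. Then $a_j\le s_i$, and again $\lambda(I_j(\om))\ge2^{-j}$. So the second case occurs for only finitely many $i$. For large $j$ the interval $I_j(\om)$ contains none of the corresponding points $s_i$. If it contains another atom $s_i$, then it contains $[s_i,s_i+\delta_{i,i}]$. Hence $\mu(I_j(\om))\le\lambda(I_j(\om))$ for all large $j$.
\end{proof}

\begin{theorem}\label{general}
Let $X$ be a Borel subset of a $\sigma$-compact metric space, and let $f:X\to\R$ be a Borel function. The following conditions are equivalent:
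\begin{enumerate}
\item[(i)] for some scale $h$, all critical points of $h\circ f$ are local minimizers;
\item[(ii)] for some function $g$ ordinally equivalent to $f$, all critical points of $g$ are local minimizers;
\item[(iii)] $X$ is a countable union of Borel sets of finite descent length;
\item[(iv)] for every scale $h$, the function $h\circ f$ has the Sard property.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). By (E2), every critical point of $\arctan g$ is critical for $g$, so we may suppose that $g$ is bounded. Let $N$ be the set of local minimum values of $f$, which is countable by (E1). Taking $y_i=x_i$ in the definition of $L$, we see that $L(f^{-1}(N))=0$. The rest of $X$ is covered by the sets $\{Dg>1/k\}$. So (iii) follows from Lemma \ref{length}(i). Lemma \ref{length}(ii) shows that (iii) implies (iv).

Assume (iv). After composing $f$ with a bounded scale, we may suppose that $0<f<1$. Let $Z$ be the set of critical points of $f$ which are not local minimizers. Write the ambient space as an increasing union of compact sets $Y_R$, $R=1,2,\dots$ Then $Z$ is the union of the Borel sets
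\[
Z_R=\Bigl\{x\in Z\cap Y_R\ \Big|\ f(x)-\inf_{B(x,2^{2-j})}f\le R\,2^{-j}\ \ \forall j\ge1\Bigr\}.
\]
For a measure $\nu$ on $\R$ without atoms, define the scale $h_\nu(s)=s+\nu((-\infty,s])$.

\smallskip
1) {\em For each $R$ there is a measure $\lambda_R$ without atoms such that $h_{\lambda_R}\circ f$ has no critical points in $Z_R$.}
We may assume that $Z_R\ne\emptyset$. Put $Y=Y_R$. For each $j$ choose a finite list of points of $Y$ such that every $x\in Y$ is at distance less than $2^{-j}$ from one of them. Let $z_j(x)$ be the first such point. For $x\in Z_R$ put
\[
b_j(x)=\inf\{f(y)\mid y\in X,\ d(y,z_j(x))<2^{1-j}\}.
\]
The function $b_j$ is Borel, and its set of values $P_j$ is finite. The infimum is taken over a set which contains $B(x,2^{-j})$ and is contained in $B(x,2^{2-j})$. Therefore $0<f(x)-b_j(x)\le R2^{-j}$, and
\[
\om(x)=(x,f(x),b_1(x),b_2(x),\dots)\in\Omega.
\]
The set $A=\{\om(x)\mid x\in Z_R\}$ is Borel, being the graph of a Borel map.

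By the same inclusions, a point $x\in Z_R$ is critical for $h\circ f$, where $h$ is a scale, if and only if $2^j[h(f(x))-h(b_j(x))]\to0$. Since $x$ is critical for $f$, we obtain
\begin{equation}\label{dict}
x\text{ is critical for }h_\nu\circ f\quad\Longleftrightarrow\quad\om(x)\in S(\nu).
\end{equation}

Suppose that $A$ meets every set $S(\mu)$, and take $\nu$ and $K$ from Proposition \ref{alt}. By (\ref{dict}), the set $h_\nu(\tau(K))$ consists of critical values of $h_\nu\circ f$. Its Lebesgue measure is $|\tau(K)|+\nu(\tau(K))>0$, which contradicts (iv). Hence $A\cap S(\mu)=\emptyset$ for some $\mu$. Lemma \ref{atoms} gives a measure $\lambda_R$ without atoms such that $A\cap S(\lambda_R)=\emptyset$. The claim follows from (\ref{dict}). Multiplication by a positive constant does not change $S(\lambda_R)$, so we can also arrange that $\|\lambda_R\|\le2^{-R}$.

\smallskip
2) {\em The scale $h_\lambda$, where $\lambda=\sum_R\lambda_R$, satisfies {\rm(i)}.}
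Its increments dominate those of the identity and those of each $h_{\lambda_R}$. So a critical point of $h_\lambda\circ f$ is critical for $f$ and lies in no $Z_R$. It is therefore a local minimizer.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be a continuous function on an open convex set $X\subseteq\R^n$. The following conditions are equivalent:
\begin{enumerate}
\item[(i)] $h\circ f$ is pseudoconvex for some scale $h$;
\item[(ii)] $f$ is ordinally equivalent to a pseudoconvex function, continuous or not;
\item[(iii)] $f$ is semistrictly quasiconvex, and $X$ is a countable union of Borel sets of finite descent length;
\item[(iv)] $f$ is semistrictly quasiconvex, and for every scale $h$ the values of $h\circ f$ at its stationary points form a null set.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii), and suppose that $f$ is not semistrictly quasiconvex. Then some restriction $\ph(s)=f(x+s(y-x))$ satisfies $\ph(1)<\ph(0)\le\ph(u)$ with $u\in(0,1)$. By (ii), whenever $s\in[0,1)$ and $\ph(s)>\ph(1)$, there are points $s'>s$ arbitrarily close to $s$ with $\ph(s')<\ph(s)$. In particular $\ph(v)<\ph(0)$ for some $v\in(0,u)$. Choose $\gamma$ with $\max\{\ph(v),\ph(1)\}<\gamma<\ph(u)$, and let $s$ be the last point of $[v,u]$ where $\ph=\gamma$. Then $\ph>\ph(s)>\ph(1)$ on $(s,u]$, a contradiction.

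So $f$ is semistrictly quasiconvex. The critical points of a pseudoconvex function are global minimizers, so Theorem \ref{general} gives (iii).

If $f$ is semistrictly quasiconvex, then Lemma \ref{stat} applies to $h\circ f$ for every scale $h$. The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) are then those of Theorem \ref{general}.
\end{proof}

\section{Applications of the characterization}
\label{s3}

If the conditions of Theorem \ref{general} fail, then each scale leaves some critical point which is not a local minimizer. A priori these points could be unrelated for different scales. In fact one measure serves all scales.

\begin{theorem}\label{one}
Let $X$ and $f$ be as in Theorem \ref{general}, and suppose that its conditions fail. Then there are a compact set $F\subseteq X$, on which $f$ is continuous and one-to-one, and a probability measure $m$ on $F$ with the following property. For every nondecreasing $\psi:\R\to\R$, $m$-almost every point is critical for $\psi\circ f$ and is not a local minimizer of $f$.
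\end{theorem}
\begin{proof}
For some scale $h$ the function $g=h\circ f$ does not have the Sard property. Take $F$ from Lemma \ref{length}(ii). Let $m$ be the measure on $F$ which $g$ maps to the normalized Lebesgue measure on $g(F)$. The nondecreasing function $\psi\circ h^{-1}$ has a finite derivative almost everywhere on $h(\R)$. It remains to apply (E2) and (E1).
\end{proof}

The next sufficient condition refers to the given function only. We denote the one-dimensional Hausdorff measure by $\mathcal H^1$.

\begin{theorem}\label{suff}
Let $X$ and $f$ be as in Theorem \ref{general}. Suppose that, outside countably many level sets, the critical points of $f$ form a set of $\sigma$-finite $\mathcal H^1$-measure. Then the conditions of Theorem \ref{general} hold. In particular, every lower semicontinuous semistrictly quasiconvex function on an interval is pseudoconvex in a suitable scale.
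\end{theorem}
\begin{proof}
By (E2), $X$ is covered by countably many level sets, the sets $\{D(\arctan f)>1/k\}$, and countably many Borel sets of finite $\mathcal H^1$-measure. Suppose that $g=h\circ f$ does not have the Sard property for some scale $h$, and apply Lemma \ref{length}(ii) to this cover. The sets of the first two kinds have finite descent length, so $\mathcal H^1(F)<\infty$. By (\ref{unif}), $|g(x)-g(y)|\le\ep d(x,y)$ for all sufficiently close $x,y\in F$. Hence $|g(F)|\le\ep\mathcal H^1(F)$ for every $\ep>0$, a contradiction.

For the last claim, the first part gives a scale $h$ such that all critical points of $g=h\circ f$ are local minimizers. Let $g(y)<g(x)$, say with $y<x$. By quasiconvexity, $g\ge g(x)$ to the right of $x$. If $\ld g(x,y-x)\ge0$, then $x$ is critical and hence a local minimizer. This contradicts semistrict quasiconvexity.
\end{proof}

In two or more variables the second requirement in Theorem \ref{main}(iii) is a real restriction, even for smooth functions. The following construction adapts Katok's example, as presented by Milnor \cite{mil}. Let $\mathcal K$ be the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric. The spaces $C(\R^n)$ and $C^\infty(\R^n)$ carry their usual Fr\'echet topologies.

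\begin{lemma}\label{example}
Let $n\ge2$. There is a continuous map $C\mapsto f_C$ from $\mathcal K$ to $C^\infty(\R^n)$ such that:
\begin{enumerate}
\item[(i)] each $f_C$ is semistrictly quasiconvex and has no local minimizers;
\item[(ii)] $f_C$ is pseudoconvex in some scale if and only if $C$ is countable;
\item[(iii)] if $C=[0,1]$, then for every scale $h$ the stationary points of $h\circ f_C$ have positive Lebesgue measure.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct a function of two variables $(u,v)$. For $n>2$ it does not depend on the other variables, and the proof is the same.

\smallskip
1) {\em Definition of $f_C$.}
Let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Let $\rho$ be a smooth probability density supported in $[-1/3,1/3]$. For $k\ge1$ put
\[
p_k(u)=\frac12+\frac u{10}\int k\rho(k(u-s))\,\zeta(k\dist(s,C))\,ds .
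\]
Then $0.3\le p_k\le0.7$. We have $p_k(u)=\frac12+\frac u{10}$ on $C$, and $p_k(u)=\frac12$ if $\dist(u,C)\ge1/k$. The $r$-th derivative of $p_k$ is bounded by a constant times $k^r$, where the constant depends only on $r$. Moreover $p_k\in C^\infty(\R)$ depends continuously on $C$.

Let $J_\emptyset(u)=[0,1]$. For a binary word $\sigma$ of length $k-1$, divide $J_\sigma(u)$ from left to right into a closed interval $J_{\sigma0}(u)$, an open gap $G_\sigma(u)$ and a closed interval $J_{\sigma1}(u)$. Their relative lengths are
\[
(1-2^{-k})(1-p_k(u)),\qquad2^{-k},\qquad(1-2^{-k})\,p_k(u).
\]
Let $l_\sigma(u)$ be the left endpoint of $G_\sigma(u)$. For $z\in\{0,1\}^\N$ let $w_z(u)$ be the common point of the intervals $J_{z|k}(u)$. These points form a Cantor set $\Gamma(u)$ of measure $\kappa=\prod_k(1-2^{-k})>0$. In the coordinate $z$, Lebesgue measure on $\Gamma(u)$ is $\kappa$ times the law of independent digits, the $k$-th of which equals $1$ with probability $p_k(u)$.

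Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$ and equal to $1$ on $[1,\infty)$. Let $\beta$ be a smooth map of $\R$ onto $\R$ which vanishes on $[0,1]$ and has positive derivative elsewhere. Put
\[
\Phi(u,w)=\beta(w)+\sum_{k\ge0}\ep_k\sum_{\sigma\in\{0,1\}^k}\vartheta\Bigl(\frac{w-l_\sigma(u)}{|G_\sigma(u)|}\Bigr).
\]
For fixed $k$, the inner sum and each of its derivatives are bounded on $\R^2$, uniformly in $C$. Choose $\ep_k>0$, independent of $C$, so that the $k$-th term has $C^k$-norm at most $2^{-k}$. Then $\Phi\in C^\infty(\R^2)$ depends continuously on $C$. The gaps are dense in $[0,1]$, so each $\Phi_u=\Phi(u,\cdot)$ is an increasing homeomorphism of $\R$. We define
\[
f_C(u,v)=\Phi(u,v+\Lambda u^2),
\]
with a constant $\Lambda$, independent of $C$, which is chosen in the next step.

\smallskip
2) {\em Proof of {\rm(i)}.}
The order of the gaps does not depend on $u$. Hence every level set of $\Phi$ is a graph $w=W(u)$, where $W$ is a constant, a function $l_\sigma+r|G_\sigma|$ with $0\le r\le1$, or a function $w_z=\lim_kl_{z|k}$.

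If $\sigma$ has length $k$, then $|J_\sigma|$ is a product of $k$ positive factors not exceeding $0.7$. Their first and second derivatives are $O(k)$ and $O(k^2)$. So the second derivatives of $|J_\sigma|$ and $|G_\sigma|$ are $O(k^4\,0.7^k)$. Each function $l_\sigma+r|G_\sigma|$ is a sum of such lengths with coefficients in $[0,1]$, at most two for each word length. Its second derivative is therefore bounded by a constant $2\Lambda$ independent of $\sigma$, $r$ and $C$.

It follows that $W(u)-\Lambda u^2$ is concave in all three cases. Thus each sublevel set $\{f_C\le t\}=\{v\le W(u)-\Lambda u^2\}$ is convex, and its interior is $\{f_C<t\}$. This gives semistrict quasiconvexity. There are no local minimizers, since $f_C$ is strictly increasing in $v$.

\smallskip
3) {\em If $C=\{u_1,u_2,\dots\}$, then $f_C$ is pseudoconvex in some scale.}
Let $\Phi_*$ be the function of $w$ obtained in step 1) when all $p_k$ equal $\frac12$. If $u\notin C$, then $p_k(u)=\frac12$ for all large $k$. Hence $\Phi_*^{-1}\circ\Phi_u$ is a piecewise affine increasing homeomorphism with finitely many pieces. Consider the scale
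\[
h=\arctan\Phi_*^{-1}+\sum_i2^{-i}\arctan\Phi_{u_i}^{-1}.
\]
For every $u\in\R$, one summand of $h\circ\Phi_u$ has a positive left derivative everywhere, and the others are increasing. So $h\circ f_C$ has no stationary points. It is pseudoconvex by Lemma \ref{stat}.

\smallskip
4) {\em The case of uncountable $C$.}
The number $t_z=\Phi_u(w_z(u))$ does not depend on $u$, and the map $z\mapsto t_z$ is continuous and one-to-one. For $u\in C$ let $T_u$ be the set of those $t_z$ for which the digit $1$ has frequency $\frac12+\frac u{10}$ in $z$. These Borel sets are pairwise disjoint. By the strong law of large numbers, $|\Phi_u^{-1}(T_u)|=\kappa$.

Let $h$ be any scale. Its Lebesgue--Stieltjes measure vanishes on $T_u$ for all but countably many $u\in C$. For such $u$, the Lebesgue--Stieltjes measure of $h\circ\Phi_u$ vanishes on $\Phi_u^{-1}(T_u)$. Hence $(h\circ\Phi_u)'=0$ on a set of measure $\kappa$. At the corresponding points $(u,v)$ the function $h\circ f_C$ has zero derivative in the direction $(0,-1)$, along which it decreases. So it is not pseudoconvex, and (ii) is proved. By Lemma \ref{stat} these points are stationary, and the stationary set is the Borel set of critical points. Fubini's theorem gives (iii).
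\end{proof}

For the function in (iii) and any $C^\infty$ scale $h$, the classical Morse--Sard theorem applies to $h\circ f_C$. So it is not enough to test smooth scales in Theorem \ref{main}(iv).

Finally we determine the complexity of the property that we have characterized. A subset of a Polish space is \emph{coanalytic} iff its complement is the projection of a Borel subset of a product of Polish spaces. It is \emph{complete coanalytic} iff, in addition, every coanalytic subset of $\{0,1\}^\N$ is its preimage under a continuous map. Such a set is not Borel. The condition ``there is a scale such that at every point\dots'' shows only that the set below is a projection of a coanalytic set. Theorem \ref{main} removes this projection, and no further reduction is possible.

\begin{theorem}\label{complete}
Let $n\ge2$. The functions which are pseudoconvex in some scale form a complete coanalytic set, both in $C(\R^n)$ and in $C^\infty(\R^n)$.
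\end{theorem}
\begin{proof}
By Theorem \ref{main} and Lemmas \ref{stat} and \ref{length}(ii), a function $f\in C(\R^n)$ is outside this set if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] there are $x,y$ and $s\in(0,1)$ with $f(y)<f(x)\le f(x+s(y-x))$;
\item[(b)] there are a scale $h$ and a compact set $F$, uniformly critical for $h\circ f$, with $|h(f(F))|>0$.
\end{enumerate}
The relation in (a) is Borel in $(f,x,y,s)$. The scales form a Borel subset of $C(\R)$. For fixed $\ep$ and $\eta$, condition (\ref{unif}) with $g=h\circ f$ is closed in $(f,h,F)$, and it suffices to consider rational $\ep,\eta$. The number $|h(f(F))|$ is upper semicontinuous in $(f,h,F)$. So the relation in (b) is Borel too. Hence our set is coanalytic in $C(\R^n)$, and therefore in $C^\infty(\R^n)$.

By a theorem of Hurewicz \cite[27.5]{kec}, the countable sets form a complete coanalytic subset of $\mathcal K$. By Lemma \ref{example}(ii), this subset is the preimage of our set under the continuous map $C\mapsto f_C$. This proves completeness in both spaces.
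\end{proof}

\end{document}
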